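\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}

\def\R{{\mathbb{R}}}
\def\G{{\mathcal{G}}}
\def\K{{\mathcal{K}}}
\def\U{{\mathcal{U}}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{definition}{\par\medskip\noindent{\it Definition. }}{ $\triangleleft$\par\medskip}
\newenvironment{proof}{\par\medskip\noindent{\it Proof. }}{\hfill$\square$\par\medskip}
\newenvironment{remark}{\par\medskip\noindent{\it Remark. }}{ $\triangleleft$\par\medskip}

\begin{document}

\title{The Asymptotically Least Switching Rate for Regulating
Minimum-Phase Systems by Quantized and Ternary Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately an output can be regulated by a control which
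takes finitely many values and switches on average at most $R$ times per
unit time. The system is nonlinear, minimum-phase and of uniform relative
degree $r$, and its steady-state input is interior to the convex hull of the
control values. For $1\le p\le\infty$, the least mean $L^p$ error of
trajectories in a given compact neighborhood of the steady state is
$(\Gamma+o(1))R^{-r}$ as $R\to\infty$. We give $\Gamma$ by a variational
formula and, for a scalar input and error, in closed form. The lower bound
holds for controls computed with full knowledge of the system and of the
future. From initial states near the steady state, it is approached within
any tolerance by a finite automaton which has no model of the system and
reads only quantized samples of the error. We use the result to compare
ternary and logarithmic control and to place many control values optimally,
and we extend the formula to a class of non-minimum-phase systems.
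\end{abstract}

\section{Introduction}

A control which takes finitely many values cannot reproduce the input needed
to track a reference or to reject a persistent disturbance. It has to keep
switching, and each switching costs a transmission or a commutation of the
actuator. De Persis \cite{depersis} takes the average number of switchings
per unit time as the basis of his measure of bandwidth. He proves that
uncertain minimum-phase systems are semi-globally practically stabilized by a
logarithmic quantizer \cite{elia} and by a ternary controller, and bounds the
switching rate of each design from above. In the absence of lower bounds, the
comparison between the two is left open, and so is the extension to output
regulation. Behind both lies one question: with a given set of control
values, what is the least switching rate at which any controller achieves a
given accuracy?

Data-rate theorems and entropy \cite{nair,colonius}, and tracking with encoded
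references \cite{remote}, concern the information which reaches the actuator
and do not limit its switchings. For the question above, the order of
magnitude is known. Higher-order sliding modes with sampling period $\tau$
have accuracy $O(\tau^r)$ for relative degree $r$, and this order is in
general the best possible \cite{levant}. One-bit modulators have the same
kind of accuracy \cite{dd}. The sharper results we know of concern a single
integrator. They include rounding with a budget of switchings \cite{sager},
the choice of a variable carrier frequency in an inverter \cite{mao}, and the
related variational problem for sawtooth patterns \cite{am}. In power
electronics, patterns with a given number of pulses are optimized numerically
\cite{buja}. To our knowledge, the best constant for arbitrary relative
degree and arbitrary control values has not been found, nor has it been
decided whether feedback can attain it under uncertainty.

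In this paper we settle both points in the limit of high accuracy. Consider a
minimum-phase system with scalar input and error, relative degree $r$ and
high-frequency gain $b$, whose steady-state input $v(t)$ stays strictly
between the extreme control values. Let $u^-(t)$ and $u^-(t)+\Delta(t)$ be
the adjacent control values which enclose $v(t)$. We prove that, among
trajectories in a fixed compact neighborhood of the steady state, the least
mean $L^p$ error $E^*(R)$ at switching rate $R$ satisfies
\begin{equation}\label{law}
\lim_{R\to\infty}R^rE^*(R)=2^r\left\langle
\Big(|b|\,\Delta\,K\Big(\frac{v-u^-}{\Delta}\Big)\Big)^{\gamma}
\right\rangle^{1/\gamma},\qquad \gamma=\frac1{r+1/p}.
\end{equation}
Here $\langle\cdot\rangle$ is the upper time average and $K$ is given by
Bernoulli polynomials. For several inputs and errors the same law holds with
a constant defined by a variational problem. The lower bound applies to every
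switching signal, however it is generated. The upper bound is obtained,
locally around the steady state, by a finite automaton which knows neither
the dynamics, nor the exosystem, nor the control direction. Hence a model,
full state measurements and preview do not improve the leading term.

Section \ref{sec.prel} sets up the problem. The lower bound is proven in
Section \ref{sec.low} and the automaton is built in Section \ref{sec.aut}. In
Section \ref{sec.two} the constant is computed for a scalar error. Section
\ref{sec.appl} treats ternary and logarithmic control, the placement of the
control values, and unstable zero dynamics.

\section{Preliminaries}\label{sec.prel}

We consider systems in the normal form of output regulation
(cf.\ \cite{ib}),
\begin{equation}\label{sys}
\dot w=f_0(w),\qquad \dot z=f(w,z,\xi),\qquad
e^{(r)}=q(w,z,\xi)+b(w,z,\xi)u ,
\end{equation}
where $e\in\R^m$ is the error, $\xi=(e,\dot e,\dots,e^{(r-1)})$, and all maps
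are locally Lipschitz. The variable $w$ collects references, disturbances and
unknown parameters, and ranges over a compact invariant set $W$. The steady
state has been moved to the origin, so that $f(w,0,0)=0$. The control is
$u(t)=u_{\sigma(t)}$, where $\U=\{u_1,\dots,u_L\}\subset\R^m$ is given and
the switching signal $\sigma$ has finitely many jumps on bounded intervals.
We fix a norm on $\R^m$ and use the maximum of the norms for tuples of
vectors.

Put $g_i=q+bu_i$, $g=(g_1,\dots,g_L)$ and $g^0(w)=g(w,0,0)$. The assumptions
are the following.
\begin{itemize}
\item[(A1)] The origin of the zero dynamics $\dot z=f(w,z,0)$ is globally
asymptotically stable, uniformly in $w(0)\in W$.
\item[(A2)] There are $M,c>0$ such that, for all $w\in W$, $|g^0(w)|<M$ and
the closed ball of radius $c$ about $0$ is in the interior of the convex hull
$\co g^0(w)$.
\end{itemize}
The second one says that $b(w,0,0)$ is invertible and that the steady-state
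input $v=-b^{-1}q$ is interior to $\co\U$. We fix $p\in[1,\infty]$ and a
compact neighborhood $\K$ of $(z,\xi)=0$, as large as we please.

\begin{definition}
The {\em rate} of a trajectory is the upper limit, as $T\to\infty$, of the
number of switchings in $[0,T]$ divided by $T$. Its {\em error} is
\[
E=\langle|e|^p\rangle^{1/p}\quad(p<\infty),\qquad
E=\limsup_{t\to\infty}|e(t)|\quad(p=\infty),
\]
where $\langle\chi\rangle=\limsup_{T\to\infty}T^{-1}\int_0^T\chi\,dt$. For
given $w(0)$, $E^*(R)$ is the infimum of the errors of all trajectories of
(\ref{sys}) which have rate at most $R$ and along which $(z,\xi)$ stays in
$\K$.
\end{definition}

Over short times (\ref{sys}) is a chain of integrators. Indeed,
$y(s)=\tau^{-r}e(t+\tau s)$ satisfies $y^{(r)}=g_\sigma$, and $g$ is almost
constant if $\tau$ is small. Let $\G$ be the compact set of tuples $g$ with
$|g|\le M$ whose convex hull contains the ball of radius $c$. For constant
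$g\in\G$ consider
\begin{equation}\label{chain}
y^{(r)}=g_{\sigma(s)},\qquad Y=(y,\dot y,\dots,y^{(r-1)}).
\end{equation}
A {\em piece} is a maximal interval on which $\sigma$ is constant. The norm
$\|y\|_p$ on an interval is always taken for the normalized Lebesgue measure.

\begin{definition}
A {\em loop} is a trajectory of (\ref{chain}) on an interval $[0,S]$ with
$Y(0)=Y(S)=0$. With $N$ its number of pieces, let
\[
C(g)=\inf_{\rm loops}\,(N/S)^r\|y\|_p,\qquad
\gamma=\frac1{r+1/p},\qquad h(g)=C(g)^\gamma .
\]
For given $w(0)$, let $\Gamma=\langle h(g^0(w))\rangle^{1/\gamma}$.
\end{definition}

Corollary \ref{cor.cont} will show that $h$ is continuous. For $p=\infty$ we
read $H^{1/p}=1$. The scaling $y(s)\mapsto\lambda^ry(s/\lambda)$ preserves
(\ref{chain}) and the product $(N/S)^r\|y\|_p$. Hence, if this product is
less than $H^{1/\gamma}$, we can rescale so that
\begin{equation}\label{scale}
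N/S<H,\qquad \|y\|_p<H^{1/p}.
\end{equation}
Since $r\gamma+\gamma/p=1$, the inequality of the weighted means shows that
for $p<\infty$ every loop satisfies
\begin{equation}\label{amgm}
r\gamma N+\frac\gamma p\int_0^S|y|^p\,ds\ge h(g)S .
\end{equation}

Two elementary facts will be used. First, by Taylor's formula and the
equivalence of norms on polynomials, there is $A_0$ such that
$|y^{(r)}|\le M$ on a unit interval $I$ implies
\begin{equation}\label{state}
\max_I|Y|\le A_0\Big(1+\int_I|y|\Big).
\end{equation}
Second, the {\em Hermite polynomial} of degree less than $2r$ which joins the
zero state to a state $Y$ in time $\ell\ge1$, or $Y$ to zero, has $r$-th
derivative $O(|Y|/\ell)$ and size $O(|Y|\ell^{r-1})$. We also need a form of
the bang-bang principle (cf.\ \cite{sussmann}).

\begin{lemma}\label{chatter}
Let $g\in\G$, $\kappa>0$, and let $x^{(r)}\in\co g$ almost everywhere on an
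interval of length $\ell$. There is a trajectory $y$ of (\ref{chain}) with
the same initial and final states as $x$ and with $|y-x|\le\kappa$, whose
number of pieces is bounded in terms of $r,L,M,\ell,\kappa$ only.
\end{lemma}

\begin{proof}
Write $x^{(r)}=\sum_i\lambda_ig_i$, with $\lambda$ measurable and valued in
the unit simplex. Cut the interval into equal parts of length $\ell'$, with
$2M\ell'^{\,r}\le\kappa$. On each part $I$ we replace the $\lambda_i$ by the
indicator functions of a partition having the same moments
$\int_Is^k\lambda_i$, $0\le k<r$. By Taylor's formula the states then agree
at the ends of each part, and $|y-x|\le\kappa$ in between.

Among all $\lambda$ with given moments, maximize
$\int_Is^r\sum_ii\lambda_i$. The maximum exists by weak$^*$ compactness and
is a concave function of the moments. At a point of the relative interior of
its domain this function has a supergradient. Hence there are polynomials
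$P_i$ of degree less than $r$ such that a maximizer also maximizes
$\int_I\sum_i(is^r-P_i)\lambda_i$ with no moment constraints. Any two of the
polynomials $is^r-P_i$ differ by a polynomial of degree $r$. So the maximizer
takes vertex values and has at most $rL(L-1)/2$ jumps. Such functions form a
compact set in $L^1$, which gives the conclusion on the relative boundary as
well.
\end{proof}

Applying the lemma to $x=0$ on $[0,1]$ shows that
$\bar h=\sup_\G h$ is finite.

\begin{remark}
On a piece of length $\ell$, $y$ is a polynomial with leading coefficient
$g_i/r!$, so the integral of $|y|$ is at least $c_0|g_i|\ell^{r+1}$, with
$c_0>0$ depending only on $r$. Summing over the pieces and using convexity,
\begin{equation}\label{pos}
C(g)\ge c_0\min_i|g_i| .
\end{equation}
Thus $C(g)=0$ if and only if some $g_i$ is zero, that is, the steady-state
input is itself a control value.
\end{remark}

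\section{A lower bound on the bandwidth}\label{sec.low}

We first show that no long trajectory is appreciably cheaper than a loop,
even if its end states are free and the chain is slightly perturbed.

\begin{lemma}\label{window}
For every $\eta>0$ there are $S,\delta>0$ with the following property. Let
$g\in\G$, let $\sigma$ have $N$ switchings in $(0,S)$, and let
$|y^{(r)}-g_\sigma|\le\delta$ on $[0,S]$. If $p<\infty$, then
\[
J:=r\gamma N+\frac\gamma p\int_0^S|y|^p\,ds\ge(h(g)-\eta)S .
\]
If $p=\infty$ and $|y|\le1$, then $N\ge(h(g)-\eta)S$.
\end{lemma}

\begin{proof}
Let $\hat y$ solve (\ref{chain}) with the signal $\sigma$ and the initial
state of $y$, so that $|\hat y-y|\le\delta S^r$. Let $\kappa\in(0,1/4)$.
Below, $D$ denotes constants which may depend on $\kappa$ but not on
$S,g,\sigma,y$.

Let $p<\infty$. We may assume $J\le\bar hS$. Suppose first that $\delta=0$,
and let $S\ge2/\kappa$. Each of the intervals $[0,\kappa S]$ and
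$[S-\kappa S,S]$ contains a unit interval on which
$\int|y|^p\le2p\bar h/(\gamma\kappa)$. By (\ref{state}) they contain times
$s_1$ and $s_2$ at which $|Y|\le D$. Join zero to $Y(s_1)$, and $Y(s_2)$ to
zero, by Hermite polynomials whose $r$-th derivatives have norm at most $c$.
This takes time at most $D$. By Lemma \ref{chatter}, the restriction of $y$
to $[s_1,s_2]$ extends to a loop for which the left-hand side of (\ref{amgm})
is at most $J+D$. Hence
\[
J\ge(1-2\kappa)h(g)S-D .
\]
Choosing $\kappa$ small and then $S$ large gives the claim with $\eta/2$.
With $S$ now fixed, $J\le\bar hS$ bounds $\|y\|_p$. So for small $\delta$,
replacing $y$ by $\hat y$ changes $J$ by less than $\eta S/2$.

Let $p=\infty$. Here the loop must be closed with almost no overshoot. Assume
$\delta S^r\le\kappa$. Then $|\hat y|\le1+\kappa$, and $|\hat Y|\le3A_0$ by
(\ref{state}). Fix $\ell$ and $A_1$ such that the Hermite polynomials $P$
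joining zero and any state of norm at most $3A_0$ in time $\ell$ satisfy
$|P^{(r)}|\le c$ and $|P|\le A_1$. Take an integer $k\ge A_1/\kappa$ and
$S>2k\ell$. On $[j\ell,(j+1)\ell]$, $0\le j<k$, define
\[
x=\frac jk\,\hat y+\frac1k\,P_j ,
\]
where $P_j$ joins zero to $\hat Y((j+1)\ell)$. The state of $x$ at time
$j\ell$ is $(j/k)\hat Y(j\ell)$ from both sides, so $x$ joins zero to
$\hat Y(k\ell)$. Moreover $|x|\le1+2\kappa$, and $x^{(r)}$ is a convex
combination of $g_\sigma$, $P_j^{(r)}$ and $0$, hence lies in $\co g$. Make
the time-reversed construction on $[S-k\ell,S]$ and apply Lemma \ref{chatter}
to both ends. We obtain a loop of length $S$, bounded by $1+3\kappa$, with at
most $N+D$ pieces. Therefore $h(g)\le(1+3\kappa)^{1/r}(N+D)/S$. It remains to
choose $\kappa$, $S$ and $\delta$, in this order.
\end{proof}

\begin{corollary}\label{cor.cont}
The function $h$ is continuous on $\G$. Every $P$-periodic trajectory of
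(\ref{chain}) with $N$ switchings per period satisfies
$(N/P)^r\|y\|_p\ge C(g)$.
\end{corollary}

\begin{proof}
Given $\eta$, take $S,\delta$ from Lemma \ref{window}. Consider a periodic
trajectory of (\ref{chain}) for a tuple $g'\in\G$ with $|g'-g|\le\delta$, and
let $H^{1/\gamma}>(N/P)^r\|y\|_p$. Rescale as in (\ref{scale}) and average
the inequality of the lemma over consecutive intervals of length $S$. This
gives $H\ge h(g)-\eta$. The case $g'=g$ proves the second claim. Periodic
repetitions of loops give $h(g')\ge h(g)-\eta$, and the first claim follows
by symmetry.
\end{proof}

For the lower bound, (A1) can be replaced by the following consequence of it.
\begin{itemize}
\item[(A1$'$)] Every solution $(w,z)$ of the zero dynamics which is defined
on all of $\R$, with $w\in W$ and $(z,0)\in\K$, has $z\equiv0$.
\end{itemize}

\begin{proposition}\label{lower}
Under (A1$'$) and (A2), $\liminf_{R\to\infty}R^rE^*(R)\ge\Gamma$ for every
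$w(0)\in W$.
\end{proposition}

\begin{proof}
Suppose not. Then there is $H\in(0,\Gamma^\gamma)$ such that, for arbitrarily
large $R$, some trajectory in $\K$ has rate at most $R$ and error
$E<H^{1/\gamma}R^{-r}$. With $\tau=H/R$, this reads $E<H^{1/p}\tau^r$. Fix
$\eta>0$ with $H+3\eta<\Gamma^\gamma$ and take $S,\delta$ from Lemma
\ref{window}. Choose $\rho>0$ such that $|(z,\xi)|\le\rho$ implies
$|g(w,z,\xi)-g^0(w)|\le\delta/2$.

There are $T_0\ge1$ and $\delta_0>0$ such that, for every trajectory in $\K$
and every $t\ge T_0$,
\begin{equation}\label{good}
\int_{t-T_0}^{t+T_0}|e|\le\delta_0\quad\Longrightarrow\quad
|(z,\xi)|\le\rho\ \mbox{ on }[t,t+1].
\end{equation}
Otherwise, take counterexamples with $T_0\to\infty$ and $\delta_0\to0$, and
shift $t$ to zero. They are uniformly Lipschitz, so a subsequence converges
locally uniformly on $\R$. The limit has $e\equiv0$, hence $\xi\equiv0$. It
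therefore solves the zero dynamics, and $z\not\equiv0$, against (A1$'$).

Let $\tau S\le1$ and divide time into blocks of length $\tau S$, starting at
$t_j=j\tau S$. Call a block good if $t_j\ge T_0$ and the hypothesis of
(\ref{good}) holds at $t_j$. Each time belongs to at most $(2T_0+1)/(\tau S)$
of the intervals $[t_j-T_0,t_j+T_0]$, and $\langle|e|\rangle\le E$. So the
other blocks have upper density at most $(2T_0+1)E/\delta_0$.

For small $\tau$, on a good block the function
$y(s)=\tau^{-r}e(t_j+\tau s)$ satisfies the hypothesis of Lemma \ref{window}
with $g=g^0(w(t_j))$, and $h(g^0(w(t)))$ varies by at most $\eta$. Multiply
the inequality of the lemma by $\tau$, sum over the good blocks in $[0,T]$,
divide by $T$ and let $T\to\infty$. For $p<\infty$ we find
\[
H\ \ge\ r\gamma\,\tau R+\frac\gamma p\,(E/\tau^r)^p\ \ge\
\Gamma^\gamma-2\eta-\bar h\,(2T_0+1)E/\delta_0 .
\]
For $p=\infty$ we have $|y|\le1$ on all but finitely many blocks, and the
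same holds with $\tau R$ as the middle term. Since $E\to0$ as $R\to\infty$,
this contradicts the choice of $\eta$.
\end{proof}

\section{Regulation by a finite automaton}\label{sec.aut}

By an {\em automaton} we mean a machine with finitely many states and a
periodic clock. At each tick it reads its input through a quantizer with
finitely many values, updates its state, and selects the index $\sigma$ to be
held until the next tick. The automaton below works in {\em epochs}. In each
epoch it tries all the control values, steers the chain close to zero, and
then plays a long, nearly optimal loop from a table.

\begin{lemma}\label{epoch}
For every $\eta>0$ there are an automaton and positive constants
$\rho,\delta,\bar\ell,X$ with the following property. Each epoch has length
$\ell\in[1,\bar\ell]$. Suppose that $|Y|\le\rho$ at its start, that
$y^{(r)}=g_{\sigma(s)}(s)$ with $g(s)\in\G$ continuous and of oscillation at
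most $\delta$ over the epoch, and that $y$ is measured with error at most
$\delta$. Let $h_-$ be the minimum of $h(g(s))$ over the epoch. Then:
\begin{itemize}
\item[(i)] $|Y|\le X$ during the epoch, and $|Y|\le2^{-r}\rho$ at its end;
\item[(ii)] the epoch has at most $(h_-+\eta)\ell$ pieces;
\item[(iii)] $\|y\|_p\le(h_-+\eta)^{1/p}$ on the epoch.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $\rho_1\le1/4$ so that the Hermite polynomial joining any state of
norm at most $\rho_1$ to zero in unit time is bounded by $1/4$ and has $r$-th
derivative bounded by $c$. By Lemma \ref{chatter} there is $n_1$ such that,
for each $g\in\G$, the same transfer is made by a trajectory of (\ref{chain})
with $|y|\le1/2$ and at most $n_1$ pieces. Choose $\rho>0$ and a rational
$\theta\in(0,1/L]$ such that $|Y(0)|\le\rho$ and $|y^{(r)}|\le M$ imply
$|Y|\le\rho_1$ on $[0,L\theta]$. Finally take any $\kappa>0$ with
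\[
\kappa\le2^{-r}\rho,\qquad (L+n_1)\kappa\le\eta/2 .
\]
We design the three phases of an epoch in reverse order.

{\em Cruise.} For $g\in\G$, take a loop which satisfies (\ref{scale}) with
$H=h(g)+\eta/2$, and repeat it until its length exceeds $1/\kappa$. Move its
switching times and its length to nearby rational numbers. Call the resulting
signal $\sigma$, its length $S>1/\kappa$, its number of pieces $N$, and its
response from the zero state $\bar y$. By continuous dependence and Corollary
\ref{cor.cont}, there is $\delta_g>0$ such that
\begin{equation}\label{cruise}
\frac NS<h(g')+\frac\eta2,\quad
\|y\|_p<\Big(h(g')+\frac\eta2\Big)^{1/p},\quad
|y-\bar y|<\kappa,\quad |Y(S)|<\kappa
\end{equation}
whenever $g'\in\G$ and $|g'-g|$, $|Y(0)|$ and $|y^{(r)}-g_\sigma|$ are at most
$\delta_g$. Cover $\G$ by finitely many balls with centers $g$ and radii
$\delta_g/2$, and let $\delta_1$ be the least radius. An estimate in $\G$
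which is within $\delta_1$ of $g(s)$ throughout the epoch lies in one of these
balls. If the cruise starts with $|Y|\le\delta_1$, the signal of that ball
satisfies (\ref{cruise}) with $g'=g(s)$, for every $s$.

{\em Steering.} Apply the same covering argument to the transfers described
at the beginning, on the compact set $\{|Y|\le\rho_1\}\times\G$. It gives
$\delta_2\in(0,\delta_1]$ and finitely many signals of unit length, with
rational switching times and at most $n_1$ pieces. Estimates of the initial
state and of $g(s)$ to within $\delta_2$ suffice to select one which keeps
$|y|\le1$ and ends with $|Y|\le\delta_1$.

{\em Probing.} Apply $\sigma=1,\dots,L$ in turn, each for time $\theta$.
Sample $y$ at $r+1$ equally spaced points of each interval, with a quantizer
whose error on the unit ball is at most $\delta$. On the $i$-th interval, $y$
is within $\delta$ of the polynomial with $r$-th derivative $g_i(0)$ and the
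same final state. Lagrange interpolation therefore gives $g(0)$ and
$Y(L\theta)$ with error $O(\delta)$. Replace the estimates by nearest points
of $\G$ and of $\{|Y|\le\rho_1\}$. For small $\delta$ they have the accuracy
$\delta_2$ required above.

There are finitely many quantized records and finitely many signals, and all
times are multiples of one rational tick. So this is an automaton, and
$\bar\ell$ and $X$ exist. The last inequality in (\ref{cruise}) completes
(i). The first two phases have at most $L+n_1\le\eta S/2$ pieces, last at
most $2\le\eta S/2$ time units, and keep $|y|\le1$. Together with
(\ref{cruise}), this gives (ii) and (iii).
\end{proof}

To run an epoch {\em with unit} $\tau$ on (\ref{sys}) means to multiply the
clock period by $\tau$ and to feed the quantizer with the measured error
divided by $\tau^r$. The transient is handled by halving the unit, in the
manner of the zooming of \cite{bl}.

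\begin{proposition}\label{upper}
For every $\eta>0$ there are an automaton and $\delta>0$, depending only on
$\eta,r,m,L,p,M,c$ and the norm, with the following property. For every
system satisfying (A1) and (A2) there are $\tau_0\ge\tau^*>0$ and a
neighborhood $\mathcal O$ of $(z,\xi)=0$ such that, if $0<\tau\le\tau^*$ and
the epochs $j=0,1,\dots$ are run with units
$\tau_j=\max\{\tau,2^{-j}\tau_0\}$, then every trajectory from
$W\times\mathcal O$ stays in $W\times\K$, and its rate and error satisfy
\[
R\le(\Gamma^\gamma+\eta)\,\tau^{-1},\qquad
E\le(\Gamma^\gamma+\eta)^{1/p}\,\tau^r .
\]
This holds for any measurement noise bounded by $\delta\tau^r$.
\end{proposition}

\begin{proof}
Take the automaton of Lemma \ref{epoch} for $\eta/2$. By (A2), there is
$\rho_2>0$ such that $\mathcal N=\{|(z,\xi)|\le\rho_2\}\subset\K$ and
$g\in\G$ on $W\times\mathcal N$. Along trajectories in this set, $g$ is
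Lipschitz in time with a uniform constant. We use two standard consequences
of (A1), obtained by comparing $z$ with the zero dynamics on successive
intervals of fixed length. There is $\rho_3\in(0,\rho_2)$ such that
$|z(0)|\le\rho_3$ and $|\xi|\le\rho_3$ imply $|z|<\rho_2$. For such
trajectories, $\limsup|z(t)|$ tends to zero with $\limsup|\xi(t)|$,
uniformly.

Choose $\tau_0\le1$ so that $X\tau_0\le\rho_3$ and so that, in $\mathcal N$,
$g$ varies by at most $\delta$ in time $\bar\ell\tau_0$. Let
$\mathcal O=\{|z|<\rho_3,\ |\xi|<\rho\tau_0^r\}$. The first epoch starts with
$|Y|\le\rho$. Passing from $\tau_j$ to $\tau_{j+1}$ multiplies $|Y|$ by at
most $2^r$, so by (i) each later epoch does too. Thus, up to the first exit
from $\mathcal N$, we have $|\xi|\le X\tau_j\le\rho_3$. (For an incomplete
epoch, apply the lemma with $g$ frozen after the exit time.) It follows that
$|z|<\rho_2$, and there is no exit.

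After finitely many epochs the unit is $\tau$ and $|\xi|\le X\tau$. If
$\tau^*$ is small, then $h(g(w,z,\xi))\le h(g^0(w))+\eta/2$ for all large
times. Summing (ii) and (iii) over the epochs gives the two bounds.
\end{proof}

\begin{theorem}\label{main}
Under (A1) and (A2), for every $p\in[1,\infty]$ and every $w(0)\in W$,
\[
\lim_{R\to\infty}R^rE^*(R)=\Gamma .
\]
\end{theorem}

\begin{proof}
For large $R$, Proposition \ref{upper} with $\tau=(\Gamma^\gamma+\eta)/R$
gives $R^rE^*(R)\le(\Gamma^\gamma+\eta)^{1/\gamma}$. Let $\eta\to0$ and use
Proposition \ref{lower}.
\end{proof}

\begin{remark}
If $\Gamma>0$, the least rate compatible with error $\varepsilon$ is
therefore asymptotic to $(\Gamma/\varepsilon)^{1/r}$. The designer need not
know $\Gamma$, since every small $\tau$ gives
$R^rE\le(\Gamma^\gamma+\eta)^{1/\gamma}$. The neighborhood $\mathcal O$ does
not shrink with $\tau$. Any controller which reaches it in finite time, such
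as the semi-global ones of \cite{depersis} where they apply, may be used
first without changing $R$ or $E$. We give no bound on the size of the
automaton as $\eta\to0$.
\end{remark}

\section{Two-level modulation}\label{sec.two}

In this section $m=1$. Let $B_k$ be the Bernoulli polynomials and $\{s\}$ the
fractional part of $s$. For $d\in[0,1]$ define
\[
\varphi_d(s)=\frac{B_{r+1}(\{s-d\})-B_{r+1}(\{s\})}{(r+1)!},\qquad
K(d)=\min_{a\in\R}\|\varphi_d-a\|_{L^p(0,1)} .
\]
The derivative $\varphi_d^{(r)}$ equals $1-d$ on $(0,d)$ and $-d$ on $(d,1)$.
Thus $\varphi_d$ is the ripple of pulse-width modulation with unit period and
duty ratio $d$, and $K(d)=K(1-d)$.

We show that neither uneven pulses nor additional levels can reduce the
ripple. The functions $\varphi_d$ are the non-symmetric Euler splines of
\cite{hormander}. When there are only two levels, minimal properties of this
kind are classical: see \cite{korneichuk,pinkus} for the symmetric case,
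\cite{babenko} for non-symmetric problems, and \cite{zhensykbaev} for
monosplines. We prove the form we need in full. Comparison with a translate
comes from that literature, and the use of a planar projection comes from the
theory of cyclic feedback systems \cite{mps}.

\begin{proposition}\label{spline}
Let $\alpha,\beta>0$, and let $y$ be $1$-periodic with $y^{(r-1)}$ Lipschitz.
Suppose that the circle is divided into $2n$ arcs on which, alternately,
$y^{(r)}\ge\beta$ and $y^{(r)}\le-\alpha$. Then
\[
\|y\|_p\ge n^{-r}(\alpha+\beta)\,K\Big(\frac\alpha{\alpha+\beta}\Big).
\]
\end{proposition}

\begin{proof}
Both sides converge to their values at $p=1$ and $p=\infty$ as $p$ tends to
these limits, so let $1<p<\infty$.

For a continuous periodic function $F\not\equiv0$ which has a zero, let
$Z(F)$ be the number of components of $\{F\ne0\}$ on the circle. If $F$ is
$C^1$, then
\begin{equation}\label{rolle}
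Z(F')\ge Z(F),\quad\mbox{and}\quad Z(F')\ge Z(F)+1
\ \mbox{ if $F,F'$ have a common zero.}
\end{equation}
To see this, mark a maximum point of $|F|$ in each of finitely many
components, and mark the common zero if there is one. Then $F'$ vanishes at
the marked points, and does not vanish identically between consecutive ones.

{\em Step 1: a minimizer and its adjoint.} Minimize $\int|y|^p$ among the
functions in the statement whose $r$-th derivative obeys the same bound as
that of the given one, allowing arcs to degenerate. A minimizer exists: along
a minimizing subsequence the endpoints converge, $y^{(r)}$ converges
weak$^*$, and $y$ converges uniformly. From now on $y$ is a minimizer. Since
$y^{(r)}$ has zero mean, it changes sign at $2n'$ points, the {\em knots},
with $1\le n'\le n$.

Adding constants to $y$ shows that $|y|^{p-1}\sgn y$ has zero mean. Hence
there is a periodic $C^r$ function $\psi$, unique up to a constant, with
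\[
\psi^{(r)}=(-1)^r|y|^{p-1}\sgn y .
\]
Add to $y$ the zero-mean periodic function whose $r$-th derivative is a given
$\chi$ of zero mean. Integration by parts shows that $\int|y|^p$ changes by
$p\int\psi\chi+o(\|\chi\|_1)$. By moving a knot slightly, we can add to
$y^{(r)}$ any small mass of either sign, concentrated near that knot. Adding
a mass at one knot and removing it at another shows that $\psi$ has the same
value at all knots. We normalize this value to zero.

{\em Step 2: only two levels occur.} On each arc $y^{(r-1)}$ is strictly
monotone. So $y$, and then $\psi$, have finitely many zeros, and
(\ref{rolle}) gives
\[
2n'\le Z(\psi)\le\dots\le Z(\psi^{(r)})=Z(y)\le\dots\le Z(y^{(r-1)})\le2n' .
\]
Equality holds throughout. Hence the zeros of $\psi$ are exactly the knots,
and $\psi'\ne0$ there. Thus $\psi y^{(r)}$ has constant sign, and the sign is
positive because $\int\psi y^{(r)}=\int|y|^p$.

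On the positive arcs, subtract $\mu(y^{(r)}-\beta)$ from $y^{(r)}$, with
$\mu>0$ small, and restore the mean by moving a knot. The cost changes by
\[
-p\mu\int_{\{\psi>0\}}\psi\,(y^{(r)}-\beta)+o(\mu).
\]
So $y^{(r)}=\beta$ where $\psi>0$. In the same way, $y^{(r)}=-\alpha$ where
$\psi<0$.

{\em Step 3: the pulses are equally spaced.} Suppose that $(\psi,\psi')$ has
the same value at $s_0$ and $s_0+\theta$. Put
$\tilde\psi=\psi(\cdot+\theta)-\psi$ and $\tilde y=y(\cdot+\theta)-y$. We
claim that $\tilde\psi\equiv0$. Both functions have zero mean, and
$\tilde\psi^{(r)}$ and $\tilde y$ have the same zeros. So if the claim fails,
none of the following functions vanishes identically, and (\ref{rolle}) gives
\[
Z(\tilde\psi)+1\le Z(\tilde\psi')\le\dots\le Z(\tilde\psi^{(r)})
=Z(\tilde y)\le\dots\le Z(\tilde y^{(r-1)}) .
\]
The last number is finite, since $\tilde y^{(r-1)}$ is piecewise linear. In
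each component of $\{\tilde y^{(r-1)}\ne0\}$ the function $\tilde y^{(r)}$
takes both signs. By Step 2, $\tilde y^{(r)}(s)>0$ means
$\psi(s+\theta)>0>\psi(s)$, and so implies $\tilde\psi(s)>0$. Likewise
$\tilde y^{(r)}(s)<0$ implies $\tilde\psi(s)<0$. Hence $\tilde\psi$ changes
sign inside each such component, and
$Z(\tilde\psi)\ge Z(\tilde y^{(r-1)})$. This contradiction proves the claim.

Consequently, over the minimal period of $\psi$, the curve $(\psi,\psi')$ is
a Jordan curve. It avoids the origin and crosses the ray
$\{\psi=0,\ \psi'>0\}$ at least once, always in the same direction. The
winding number of a Jordan curve has modulus at most one, so there is exactly
one crossing. The minimal period is therefore $1/n'$, and it contains one arc
with $y^{(r)}=\beta$ and one with $y^{(r)}=-\alpha$. Zero mean forces the
duty ratio $d=\alpha/(\alpha+\beta)$. Up to a translation and an additive
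constant, $y(s)=n'^{-r}(\alpha+\beta)\varphi_d(n's)$, and the result follows
from $n'\le n$.
\end{proof}

\begin{theorem}\label{scalar}
Let $m=1$ and assume (A2). For $w\in W$, evaluate $b$ and $v=-q/b$ at
$(w,0,0)$, and let $u^-$, $u^-+\Delta$ be adjacent elements of $\U$ with
$u^-\le v<u^-+\Delta$. Then
\[
C(g^0(w))=2^r|b|\,\Delta\,K\Big(\frac{v-u^-}\Delta\Big).
\]
In particular, (\ref{law}) holds under (A1) and (A2).
\end{theorem}

\begin{proof}
If $v=u^-$, both sides vanish. Otherwise let $-\alpha$ and $\beta$ be the
negative and the positive entry of $g^0(w)$ closest to zero, and let
$d=\alpha/(\alpha+\beta)$. By the symmetry of $K$, the right-hand side is
$2^r(\alpha+\beta)K(d)$. A loop with $N$ pieces, rescaled to unit length and
extended periodically, satisfies the hypothesis of Proposition \ref{spline}
with $2n\le N$. This gives $C\ge2^r(\alpha+\beta)K(d)$. For every constant
$a$, the function $(\alpha+\beta)(\varphi_d-a)$ is a $1$-periodic trajectory
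with two switchings per period. Corollary \ref{cor.cont} gives the opposite
inequality.
\end{proof}

\begin{remark}
For $p=\infty$, direct integration gives $K(d)=d(1-d)/2$ if $r=1$ and
$K(d)=d(1-d)/16$ if $r=2$. The first case returns the familiar frequency
$\alpha\beta/((\alpha+\beta)\varepsilon)$ of switchings of a relay with
thresholds $\pm\varepsilon$. For $p=2$ and any $r$, Parseval's identity gives
$K(d)^2=2\,|B_{2r+2}(d)-B_{2r+2}(0)|/(2r+2)!$.
\end{remark}

\section{Applications}\label{sec.appl}

In the first two subsections $m=1$, (A1) holds, and $q,b,v$ are evaluated
along the steady state. Only sets $\U$ which satisfy (A2) are considered.

\subsection{Ternary and logarithmic control}

The designs of \cite{depersis} need a large amplitude $\bar k$ to obtain a
large region of attraction. We can now say what this amplitude costs in
steady state. Let
\[
K_0=\min_a\|B_r/r!-a\|_{L^p(0,1)},\qquad
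\Gamma_\infty=2^rK_0\,\langle|q|^\gamma\rangle^{1/\gamma}.
\]

\begin{corollary}
\begin{itemize}
\item[(a)] For $\U=\{\pm\bar k\}$,
$\Gamma/\bar k\to2^{r+1}K(1/2)\langle|b|^\gamma\rangle^{1/\gamma}>0$ as
$\bar k\to\infty$.
\item[(b)] For $\U=\{0,\pm\bar k\}$, $\Gamma\le\Gamma_\infty$, and
$\Gamma\to\Gamma_\infty$ as $\bar k\to\infty$.
\item[(c)] For $\U=\{0\}\cup\{\pm\vartheta^i\bar k:0\le i\le j\}$ with
$0<\vartheta<1$,
\[
\limsup_{j\to\infty}\Gamma\le
\min\Big\{1,\frac{1-\vartheta}{2\vartheta}\Big\}\,\Gamma_\infty .
\]
\end{itemize}
\end{corollary}

\begin{proof}
Since $\varphi_d(s)=-\int_0^dB_r(\{s-x\})\,dx/r!$, Minkowski's inequality and
symmetry give $K(d)\le K_0\min\{d,1-d\}$. Also $\varphi_d/d\to-B_r/r!$ almost
everywhere, so lower semicontinuity of the norm gives $K(d)/d\to K_0$ as
$d\to0$. Now use Theorem \ref{scalar}. In (a), $\Delta=2\bar k$ and the duty
ratio tends to $1/2$ uniformly. In (b),
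$C=2^r|b|\bar kK(|v|/\bar k)$. In (c),
$C\le2^rK_0|b|\,{\rm dist}(v,\U)$. This distance is at most $|v|$, and at most
$\max\{(1-\vartheta)|v|/(2\vartheta),\,\vartheta^j\bar k\}$.
\end{proof}

Thus the third value makes the constant bounded in $\bar k$. Further values
can lower the constant, but the exponent remains $r$ whenever $\Gamma>0$. For
example, if $r=1$, $p=\infty$, $b=1$ and $v=a\sin t$ with $0<a<\bar k$, then
\[
\Gamma=\frac{\bar k}2-\frac{a^2}{4\bar k}\quad\mbox{(binary)},\qquad
\Gamma=\frac{2a}\pi-\frac{a^2}{2\bar k}\quad\mbox{(ternary)}.
\]

\subsection{The best placement of many control values}

Let $v(W)=[v_-,v_+]$ with $v_-<v_+$. Suppose that, for every continuous
$\chi$, the time averages of $|b|^\gamma\chi(v)$ converge to
$\int\chi\,\omega$, where $\omega:[v_-,v_+]\to(0,\infty]$ is continuous and
integrable. Let $\Gamma_L$ be the infimum of $\Gamma$ over sets of $L$
control values. The following is the counterpart of the Panter--Dite formula
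\cite{pd}, and is proven by the usual high-resolution argument.

\begin{proposition}
With $K_1=\int_0^1K(x)^\gamma dx$,
\[
\lim_{L\to\infty}L\,\Gamma_L=2^rK_1^{1/\gamma}
\Big(\int\omega^{1/(1+\gamma)}\Big)^{1+1/\gamma}.
\]
\end{proposition}

\begin{proof}
By Theorem \ref{scalar},
$(2^{-r}\Gamma)^\gamma=\int(\Delta K(d))^\gamma\omega\,dv$, where
$d=(v-u^-)/\Delta$. Put $\omega_n=\min\{\omega,n\}$.

Take sets $\U$ along which $L\to\infty$ and $L\Gamma$ is bounded, and a
compact interval $I_0\subset(v_-,v_+)$. The cells between adjacent values
which meet $I_0$ shrink uniformly, since otherwise (\ref{pos}) would keep
$\Gamma$ away from zero. Each such cell $I$ contributes at least
$(1-o(1))K_1(\int_I\omega_n^{1/(1+\gamma)})^{1+\gamma}$ to the integral. There
are fewer than $L$ cells, so by convexity their sum is at least
\[
(1-o(1))K_1L^{-\gamma}\Big(\int_{I_0}\omega_n^{1/(1+\gamma)}\Big)^{1+\gamma}.
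\]
Letting $n$ and $I_0$ increase gives the lower bound.

For the upper bound, place one value on each side of $[v_-,v_+]$. Place the
others at equally spaced quantiles, endpoints included, of the probability
density $\lambda$ proportional to $\omega_n^{1/(1+\gamma)}$. Then
$L\Delta\to1/\lambda$ uniformly, and $K(d)^\gamma\to K_1$ weak$^*$ in
$L^\infty$. Hence $(2^{-r}L\Gamma)^\gamma\to K_1\int\lambda^{-\gamma}\omega$.
Let $n\to\infty$ and use dominated convergence.
\end{proof}

\begin{remark}
The limit is approached by spreading the values with density proportional to
$\omega^{1/(1+\gamma)}$. For constant $b$ and $v=a\sin t$, this is
$(a^2-v^2)^{-1/(2+2\gamma)}$. The values should then be densest near the
peaks of the input, whereas a logarithmic quantizer concentrates them near
zero.
\end{remark}

\subsection{Non-minimum-phase systems}

The formula survives unstable zero dynamics, although the construction now
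uses the model and the state. Suppose that $f=f(w,z,e)$ is $C^1$. Fix $w(0)$,
and let $A(t)$ and $G(t)$ be the derivatives of $f$ with respect to $z$ and
$e$ at $(w(t),0,0)$.

\begin{proposition}
Assume (A1$'$) and (A2). Suppose that $\dot z=A(t)z$ has an exponential
dichotomy on $[0,\infty)$, and that $A+GF$ is uniformly exponentially stable
for some bounded Lipschitz matrix function $F(t)$. Then
$R^rE^*(R)\to\Gamma$ as $R\to\infty$.
\end{proposition}

\begin{proof}
By Proposition \ref{lower}, only the upper bound is needed. We use the epochs
of Lemma \ref{epoch} with constant unit $\tau$, recalling that $\kappa$ in its
proof may be taken arbitrarily small. In the epoch starting at $t_j$, select
the cruise from $g^0(w(t_j))$ instead of the estimate. The times $t_j$ and the
nominal responses $\bar y$ are then known in advance. Let $\bar e$ be the
rescaled response $\tau^r\bar y$ during cruises, and zero otherwise. By the
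dichotomy, $\dot{\bar z}=A\bar z+G\bar e$ has a solution
$\bar z=O(\tau^r)$ on $[0,\infty)$. Here and below, $O$ and $o$ refer to
$\tau\to0$ with $\eta,\kappa$ fixed.

Start from $z(0)=\bar z(0)$, $\xi(0)=0$, and let $\zeta=z-\bar z$. During the
$j$-th epoch, apply the controller to $e-\nu_j$, with the constant offset
$\nu_j=F(t_j)\zeta(t_j)$. We argue by induction over the epochs, as long as
$|\zeta|\le\tau^r$. In an epoch which starts with $|Y|\le\rho$, the quantities
$z$, $e$ and $\dot\zeta$ are $O(\tau^r)$, $\xi=O(\tau)$, and
$g-g^0(w(t_j))=o(1)$. So the conclusions of Lemma \ref{epoch} hold for
$e-\nu_j$. Moreover $F\zeta-\nu_j=O(\tau^{r+1})$ throughout the epoch. The
change of offset thus moves $Y$ by $O(\tau)$, and by (i) the next epoch also
starts with $|Y|\le\rho$.

Let $\tilde e=e-\nu_j-\bar e$. By (\ref{cruise}), $|\tilde e|\le\kappa\tau^r$
during cruises. Otherwise $|\tilde e|\le\tau^r$, and this happens for a
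fraction at most $2\kappa$ of each epoch. So the mean of $|\tilde e|$ over an
epoch is at most $3\kappa\tau^r$. From
\[
\dot\zeta=(A+GF)\zeta+G\tilde e+o(\tau^r),\qquad\zeta(0)=0,
\]
variation of constants gives $|\zeta|\le(c_1\kappa+o(1))\tau^r$, with $c_1$
depending only on $A,G,F$. For $c_1\kappa<1/2$ and small $\tau$, the bound
$|\zeta|\le\tau^r$ is therefore never reached, and the trajectory stays in
$\K$. Summing (ii) and (iii) as before, its rate is at most
$(\Gamma^\gamma+2\eta)/\tau$, and
\[
E\le\big((\Gamma^\gamma+2\eta)^{1/p}+c_2\kappa\big)\tau^r ,
\]
with $c_2$ depending only on $A,G,F$. Take $\tau=(\Gamma^\gamma+2\eta)/R$,
and let $R\to\infty$, then $\kappa\to0$, then $\eta\to0$.
\end{proof}

If $f=Az+Ge$ with constant matrices, the conditions on the zero dynamics,
(A1$'$) included, hold when $A$ has no eigenvalue on the imaginary axis and
$(A,G)$ is stabilizable.

\section{Conclusion}

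For minimum-phase systems whose steady-state input is interior to the convex
hull of the control values, we have found the leading term of the trade-off
between regulation error and switching rate. Near the steady state it is
approached by a finite automaton without a model. For a scalar error it is
the trade-off of pulse-width modulation between the two nearest values, with
local frequency proportional to $(|b|\Delta K)^\gamma$. A closed form of
$C(g)$ for several inputs, and the least size of a nearly optimal automaton,
remain open.

\end{document}
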